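\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{pr}[thm]{Problem}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Qsat}{Q_{\rm sat}}
\newcommand{\cone}{{\rm cone}}

\begin{document}

\title{Comparing the numbers of holes, non-saturation points,\\
and minimal saturation points of a semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For how many vectors $b$ does a system $Ax=b$ have a nonnegative solution
and an integer solution, but no nonnegative integer solution? These vectors
are the holes of the semigroup generated by the columns of the $d\times n$
matrix $A$. Takemura and Yoshida proved that the holes, the non-saturation
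points, and the minimal saturation points form three sets which are all
finite or all infinite. We prove that, for a non-saturated semigroup, the
sizes of the three sets agree up to a factor $(2n)^{30d}$, whatever the
entries of $A$ are. When the sets are infinite, the same holds for the
leading coefficients of their counting functions. An exponent linear in $d$
is necessary: for $d\ge3$ and $n\ge4d$, the supremum of the ratio of holes
to non-saturation points is $(n/d)^{\Theta(d)}$. For semigroups with finite
complement in $\N^d$ we bound this ratio by $2000d^2n$, which is the
generalized Wilf inequality up to a factor polynomial in the dimension.
\end{abstract}

\begin{quotation}
\noindent{\it Key words and phrases:}
affine semigroup, conductor, Frobenius problem, hole, integer feasibility,
saturation point, Wilf's conjecture, zero-sum sequence
\end{quotation}

\section{Introduction}

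Let $A\in\Z^{d\times n}$ be a matrix whose columns generate the group $\Z^d$
and a pointed cone. We are interested in the system
\begin{equation}\label{feas}
Ax=b,\qquad x\ge0,
\end{equation}
as $b$ runs through $\Z^d$. The vectors $b$ admitting an integer solution
form a semigroup $Q$, and those admitting a real solution form its
saturation $\Qsat$. Three sets measure the difference between the two. The
first is the set $H=\Qsat\setminus Q$ of holes. The other two come from the
set $S$ of saturation points, which are the vectors $s$ with
$s+\Qsat\subset Q$. They are $\bar S=Q\setminus S$ and the minimal
generating set $\min(S;S)$ of the semigroup $S$.

The main theorem of Takemura and Yoshida \cite{TY} says that if one of these
sets is finite, then so are the others, and that this happens exactly when
$S$ meets each extreme ray of the cone. It does not relate their sizes. This
leads to two problems.

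\begin{pr}\label{p1}
Suppose that the three sets are finite. Is each of their cardinalities
bounded by a multiple of each other one, with a factor depending only on $d$
and $n$? How large must the factor be?
\end{pr}

\begin{pr}\label{p2}
Find a comparison of the same kind when the three sets are infinite.
\end{pr}

Later work on general semigroups has described where the holes lie.
Hemmecke, Takemura and Yoshida \cite{HTY} bounded the entries of a hole,
when $H$ is finite, in terms of the entries and minors of $A$. Takemura and
Yoshida \cite{TY2} showed that $H$ and $\min(S;S)$ extend along precisely
those faces of the cone which miss $S$, and Katth\"an \cite{Kat} decomposed
$H$ into finitely many families parallel to faces. The order of growth in
Problem \ref{p2} is implicit in these results, so the issue there is the
leading coefficient.

Problem \ref{p1} has been studied mostly for $\Qsat=\N^d$, where $Q$ is
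called a {\em generalized numerical semigroup}. Cisto et al.\ \cite{CDF}
proposed the {\em generalized Wilf inequality}, which in our notation reads
\begin{equation}\label{wilf}
d\,(|H|+|\bar S|)\le n\,|\bar S|.
\end{equation}
For $d=1$ this is the question of Wilf \cite{Wilf}, of which Zhai
\cite{Zhai} proved an asymptotic version. Mar\'in-Arag\'on and Tapia-Ramos
\cite{MT} proposed \eqref{wilf} for arbitrary cones. The inequality is
verified for special families in \cite{CDF,BCD}. For all generalized
numerical semigroups, Lemma 2.4 and Theorem 4.7 of \cite{CDF} give
\[
|H|+|\bar S|\le(|H_0|+1)\,|\bar S|,\qquad d\,(|H|+|\bar S|)\le|\min(S;S)|,
\]
where $H_0$ is the set of fundamental holes. Recently Bhardwaj, Cisto and
Deshpande \cite[Theorem 6.3]{BCD} obtained $|H|/t\le|\bar S|\le\tau|H|$,
where $t$ is the type of $Q$ and $\tau$ is the number of maximal holes. None
of $|H_0|$, $t$ and $\tau$ is bounded in terms of $d$ and $n$.

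In this paper we solve both problems for arbitrary cones, with a factor
which is optimal up to the constant in its exponent. We know of no earlier
comparison of $|H|$ and $|\bar S|$ by a factor depending only on $d$ and $n$
when $d\ge2$, even for $\Qsat=\N^d$.

Section \ref{main} states the main result, Theorem \ref{mainthm}, and two
complements. Section \ref{red} reduces it to a setting with finitely many
holes, and Section \ref{comp} proves it. Section \ref{sharp} constructs
semigroups with many holes and only one non-saturation point. Section
\ref{gns} proves \eqref{wilf} for generalized numerical semigroups up to a
factor $2000d^3$.

\section{Notation and the main theorem}\label{main}

We keep the notation of \cite{TY}. Let $\N=\{0,1,\dots\}$. The columns
$a_1,\dots,a_n$ of $A$ generate $\Z^d$ as a group, and we fix a vector $c$
with $c\cdot a_i>0$ for all $i$. Put
\begin{align*}
Q&=A\N^n, & K&=A\R_+^n, & \Qsat&=K\cap\Z^d,\\
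H&=\Qsat\setminus Q, & S&=\{s\in Q: s+\Qsat\subset Q\}, & \bar S&=Q\setminus S.
\end{align*}
We use two standard facts \cite[Chapter 7]{MS}. First, $S\ne\emptyset$.
Second, over any field $\Bbbk$, the ring $\Bbbk[\Qsat]$ is a finitely
generated module over the Noetherian ring $\Bbbk[Q]$. Hence every
$X\subset\Qsat$ with $X+Q\subset X$ is a finite union of translates of $Q$.

Throughout, $Q$ is assumed not to be saturated. Then $n\ge d+1$ and
$0\notin S$, and the set of $S$-minimal saturation points is
\[
G=\min(S;S)=S\setminus(S+S).
\]

\begin{defn}
As in \cite{TY2}, a face $F$ of $K$ is {\em nowhere saturated} if
$F\cap S=\emptyset$. Let $r$ be the largest dimension of such a face, so
that $0\le r\le d-1$. For $X\subset\Qsat$ put
\[
\|X\|=\lim_{t\to\infty}t^{-r}\,|\{x\in X: c\cdot x\le t\}|,
\]
if the limit exists. When $r=0$, this is the cardinality $|X|$.
\end{defn}

We write $B(j)=\binom{n+j}{j}$ for the number of multisets of size at most
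$j$ on $n$ symbols. Our main theorem is proved in Section \ref{comp}.

\begin{thm}\label{mainthm}
The limits $\|H\|$, $\|\bar S\|$ and $\|G\|$ exist and are positive and
finite. They satisfy the following inequalities.
\begin{enumerate}
\item $\|G\|\le B(d)\,(\|H\|+\|\bar S\|)$.
\item $\|\bar S\|\le2B(3d)\,\|H\|$.
\item $\|H\|+\|\bar S\|\le8n^2B(2d)\,\|\bar S\|$.
\item $\|H\|+\|\bar S\|\le(2n)^{30d}\,\|G\|$.
\end{enumerate}
In particular, each of $\|H\|$, $\|\bar S\|$, $\|G\|$ is at most
$(2n)^{30d}$ times each of the others.
\end{thm}

The theorem of \cite{TY} is contained in the first sentence. Each of the
three sets is finite exactly when $r=0$, that is, when $S$ meets every
extreme ray of $K$. Since the closure of $\cone(S)$ is always $K$, this is
also the condition for $\cone(S)$ to be a rational polyhedral cone.

\begin{ex}
The following two matrices are taken from \cite{TY}:
\[
\begin{pmatrix}1&1&1&1\\0&1&3&4\end{pmatrix},\qquad
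\begin{pmatrix}1&1&1&1\\0&2&3&4\end{pmatrix}.
\]
For the first, $r=0$ and $(|H|,|\bar S|,|G|)=(1,1,4)$. For the second,
$r=1$. Up to finitely many points, $\bar S$, $H$ and $G$ consist of the
points of $\Qsat$ whose second coordinate lies in $\{0\}$, $\{1\}$ and
$\{2,3\}$, respectively. With $c=(1,0)$ we get
$(\|H\|,\|\bar S\|,\|G\|)=(1,1,2)$.
\end{ex}

The exponent $30d$ cannot be replaced by $o(d)$.

\begin{thm}\label{lower}
For $d\ge3$ and $n\ge4d$ there is a matrix $A\in\Z^{d\times n}$ with $H$
finite and
\[
|\bar S|=1,\qquad |G|\le n,\qquad
|H|\ge\Bigl(\frac n{2d}\Bigr)^{\lfloor d/3\rfloor}.
\]
Consequently, in this range the supremum of $\|H\|/\|\bar S\|$ over all
$d\times n$ matrices is $(n/d)^{\Theta(d)}$, with absolute implied
constants.
\end{thm}

So for general cones no inequality linear in $n$, such as \eqref{wilf}, can
hold. For the orthant there is one.

\begin{thm}\label{orthant}
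Suppose that $\Qsat=\N^d$ and that $H$ is finite. Then
\[
|H|+|\bar S|\le2000\,d^2n\,|\bar S|\qquad\text{and}\qquad
|H|+|\bar S|\le2\cdot4^d\,|H|.
\]
\end{thm}

We do not determine the best constant in the exponent of Theorem
\ref{mainthm}, nor the best dependence on $d$ in Theorem \ref{orthant}.

\section{Reduction to a finite set of holes}\label{red}

In this section we pass to the quotient by a face, which is the usual
localization of an affine semigroup (compare \cite{TY2,Kat}). When $r=0$ the
face is $\{0\}$ and nothing changes.

Let $F$ be a nowhere saturated face of dimension $r$. Let $\Lambda_F$ be the
group generated by the columns in $F$, and let $a_F$ be the sum of these
columns. It lies in the relative interior of $F$. Put
\[
\Gamma=\Z^d/\Lambda_F,\qquad V=\R^d/{\rm span}(F).
\]
The group $\Gamma$ may have torsion. The natural map $\Gamma\to V$ has
finite kernel, and its image is a lattice. The image $K_F$ of $K$ in $V$ is
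a pointed cone, and the columns outside $F$ are nonzero in $V$. For
$X\subset\Z^d$ let $X_F$ be its image in $\Gamma$.

\begin{lemma}\label{local}
Let $M=(\Qsat)_F$.
\begin{enumerate}
\item $M$ is the set of elements of $\Gamma$ whose image in $V$ lies in
$K_F$.
\item $S_F=\{x\in\Gamma:x+M\subset Q_F\}$, and $0\notin S_F$.
\item The class of each column outside $F$ has a positive multiple in $S_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $x\in\Z^d$ lies in $K+{\rm span}(F)$, then $x+ma_F\in\Qsat$ for large
$m$. The converse inclusion is clear.

2. Clearly $S_F+M\subset Q_F$. Suppose $x+\Qsat\subset Q+\Lambda_F$, and
write $\Qsat$ as a finite union of sets $y+Q$. For large $m$ we have
$x+y+ma_F\in Q$ for all these $y$, so $x+ma_F\in S$. Finally,
$S\cap\Lambda_F\subset S\cap F=\emptyset$.

3. Let $a\notin F$ be a column. The face which has $a+a_F$ in its relative
interior contains $F$ properly, so it contains some $s\in S$. For large $m$
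we have $m(a+a_F)-s\in\Qsat$, and hence $m(a+a_F)\in S$.
\end{proof}

\begin{lemma}\label{count}
Let $(X,Y)$ be one of the pairs $(\Qsat,Q)$, $(Q,S)$, $(S,S+S)$. Then
\[
\|X\setminus Y\|=\sum_F\|Q\cap F\|\cdot|X_F\setminus Y_F|,
\]
where $F$ runs over the nowhere saturated faces of dimension $r$. All terms
are finite, and $\|Q\cap F\|>0$.
\end{lemma}

\begin{proof}
The finitely generated $\Z^d$-graded module $\Bbbk[X]/\Bbbk[Y]$ has a graded
prime filtration. The quotients of $\Bbbk[Q]$ by graded primes are the rings
$\Bbbk[Q\cap F']$, where $F'$ is a face of $K$ \cite[Chapter 7]{MS}. So
there are sets $Y=X_0\subset\dots\subset X_p=X$, points $x_i$, and faces
$F_i$ with
\[
X_i+Q\subset X_i,\qquad X_i\setminus X_{i-1}=x_i+(Q\cap F_i),\qquad
x_i+(Q\setminus F_i)\subset X_{i-1}.
\]
For each of the three pairs we have $X+S\subset Y$. Therefore each $F_i$ is
nowhere saturated, and $\dim F_i\le r$.

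For any face $F'$, the semigroup $Q\cap F'$ lies in its own saturation and
contains a translate of it. Its counting function is thus asymptotic to a
positive constant times $t^{\dim F'}$. It follows that $\|X\setminus Y\|$ is
the sum of $\|Q\cap F_i\|$ over those $i$ with $\dim F_i=r$.

Now fix $F$. If $F_i\ne F$, there is a column $a\in F\setminus F_i$. Then
$X_i+a\subset X_{i-1}$, so $(X_i)_F=(X_{i-1})_F$. If $F_i=F$, then $(X_i)_F$
is obtained from $(X_{i-1})_F$ by adjoining the class of $x_i$. This class
is new, since otherwise $x_i+f\in X_{i-1}$ for some $f\in Q\cap F$. Hence
$|X_F\setminus Y_F|$ is the number of $i$ with $F_i=F$.
\end{proof}

\section{Comparability of holes, non-saturation points, and minimal
saturation points}\label{comp}

In this section we prove the four inequalities in the quotient by a fixed
face $F$ as above. Until the proof of Theorem \ref{mainthm} we write
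$Q,S,K$ for $Q_F,S_F,K_F$, and we put
\[
H=M\setminus Q,\quad\bar S=Q\setminus S,\quad G=S\setminus(S+S),\quad
D=M\setminus S=H\cup\bar S.
\]
The {\em generators} $a_1,\dots,a_n$ are now the classes of the columns
outside $F$, repeated if necessary so that there are $n$ of them.

We write $x\le y$ if the image of $y-x$ in $V$ lies in $K$. Expressions with
real coefficients are read in $V$. By Lemma \ref{local} we have
$S+M\subset S$, so
\begin{equation}\label{down}
x\in M,\quad y\in D,\quad x\le y\quad\Longrightarrow\quad x\in D.
\end{equation}
The same lemma shows that every $x\in D$ satisfies $x\le h$ for some
$h\in H$. Choose $m\ge1$ with $ma_i\in S$ for all $i$. If $x\in D$ and
$x=\sum\mu_ia_i$ with $\mu_i\ge0$, then all $\mu_i<m$ by \eqref{down}. Hence
$D$ is finite.

The first two inequalities rest on a division with small remainder. We use
the theorem of Olson \cite{Olson}: if $p$ is a prime power, then any
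sequence of $(p-1)d+1$ elements of $(\Z/p\Z)^d$ has a nonempty subsequence
with sum zero.

\begin{lemma}\label{divide}
Let $p$ be a prime power. Every $x\in Q$ can be written as $x=pz+w$, where
$z\in M$ and $w$ is a sum of at most $(p-1)d$ generators.
\end{lemma}

\begin{proof}
Write $x$ as the sum of a list of generators. The group $\Gamma/p\Gamma$ is
a quotient of $(\Z/p\Z)^d$. So, while more than $(p-1)d$ terms remain, we
can delete a nonempty sublist with sum in $p\Gamma$. The deleted terms add
up to $pz$ for some $z\in\Gamma$, and $z\ge0$ gives $z\in M$.
\end{proof}

\begin{prop}\label{GD}
$|G|\le B(d)\,|D|$.
\end{prop}

\begin{proof}
Write $x\in G$ as $2z+w$ by Lemma \ref{divide}. If $z\in S$, then
$x=z+(z+w)\in S+S$, which is false. So $z\in D$, and there are at most
$B(d)$ choices for $w$.
\end{proof}

The next lemma combines the classical reflection $x\mapsto h-x$ (see
\cite{CDF}) with a selection of Vitali type.

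\begin{lemma}\label{quarter}
The set $Z=\{z\in M:4z\le h\text{ for some }h\in H\}$ has at most $2|H|$
elements.
\end{lemma}

\begin{proof}
For $h\in H$ let $I(h)=\{y\in H:h/2\le y\le h\}$, which contains $h$. Choose
a maximal family $h_1,\dots,h_k$ of holes for which the sets $I(h_j)$ are
pairwise disjoint. Every $I(h)$ meets some $I(h_j)$, and then $h/2\le h_j$.
Thus for each $z\in Z$ we can choose $j$ with $z\le h_j/2$.

If moreover $z\in Q$, then $h_j-z$ lies in $M$ but not in $Q$, so it belongs
to $I(h_j)$. By disjointness, $h_j-z$ determines $j$, and hence $z$.
Therefore $|Z\cap Q|\le|H|$. The remaining elements of $Z$ are holes.
\end{proof}

\begin{prop}\label{SH}
$|\bar S|\le2B(3d)\,|H|$.
\end{prop}

\begin{proof}
Write $x\in\bar S$ as $4z+w$ by Lemma \ref{divide}. Then $4z\le x\le h$ for
some hole $h$, so $z\in Z$. Now apply Lemma \ref{quarter}.
\end{proof}

For the third inequality we move the points of $D$ into a thin layer of $S$,
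and return to $\bar S$ by removing generators. The layer lies in the union
of the two sets
\begin{align*}
U_1&=\{q+w:q\in\bar S,\ w\text{ is a sum of at most $2d$ generators}\},\\
U_2&=\{x\in Q:(1-\tfrac1{2n})x\le y\text{ for some }y\in D\}.
\end{align*}

\begin{lemma}\label{shell}
Each of $U_1$ and $U_2$ has at most $B(2d)\,|\bar S|$ elements.
\end{lemma}

\begin{proof}
This is clear for $U_1$. For $x\in Q$ let $\lambda(x)\in\N^n$ be the
lexicographically least vector with $x=\sum\lambda_ia_i$ in $\Gamma$. As in
\cite{NR,Zhai}, the set of all these vectors is closed under decreasing
coordinates, because the lexicographic order is invariant under translation.

Let $x\in U_2$, $\lambda=\lambda(x)$, and $v_i=\lambda_ia_i\in V$. Among the
bases of ${\rm span}(v_1,\dots,v_n)$ formed from these vectors, choose
$(v_i)_{i\in T}$ with largest absolute determinant. Then $|T|\le d$. By
Cramer's rule, each $v_j$ has coordinates in $[-1,1]$ in this basis. Hence
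$v_j\le\sum_{i\in T}v_i$ for all $j$, and $x\le n\sum_{i\in T}v_i$.

Replace $\lambda_i$ by $\lfloor\lambda_i/2\rfloor$ for $i\in T$. The new
vector is $\lambda(q)$ for some $q\in Q$, and
\[
q\le x-\frac12\sum_{i\in T}v_i\le\Bigl(1-\frac1{2n}\Bigr)x.
\]
By \eqref{down}, $q\in\bar S$. We recover $x$ from $q$, the set $T$, and the
parities of the $\lambda_i$ with $i\in T$. The last two data are encoded by
a multiset of size at most $2d$, in which $i\in T$ occurs once or twice
according to the parity.
\end{proof}

We also need a suitable direction in which to move. For $x\in K$ let
\[
\ell(x)=\max\Bigl\{\sum\mu_i:\mu\in\R_+^n,\ \sum\mu_ia_i=x\Bigr\}.
\]
This function is finite, positively homogeneous, and nondecreasing for
$\le$. Call a generator $a$ {\em admissible} for $x$ if
\begin{equation}\label{adm}
\ell(x+ja)\,a\le d\,(x+ja)\qquad\text{for all }j\in\N.
\end{equation}
Such a generator is also admissible for $x+a$.

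\begin{lemma}\label{direction}
Every $x\in K$ has an admissible generator.
\end{lemma}

\begin{proof}
Let $x\ne0$. The linear program defining $\ell(x)$ has an optimal solution
with at most $d$ nonzero entries. So some generator $a$ satisfies
$\ell(x)a\le dx$. Then $x+ja\le(1+jd/\ell(x))x$, whence
$\ell(x+ja)\le\ell(x)+jd$. This gives \eqref{adm}.

For $x=0$, take a linear form which is positive on the generators, and a
generator $a$ on which it is least. Then $\ell(ja)=j$, and \eqref{adm}
holds.
\end{proof}

\begin{prop}\label{DS}
$|D|\le8n^2B(2d)\,|\bar S|$.
\end{prop}

\begin{proof}
Fix a generator $a$, and let $D_a$ be the set of points of $D$ for which $a$
is admissible. By \eqref{down} and the finiteness of $D$, a coset of $\Z a$
which meets $D_a$ meets it in a progression
\[
y-(J-1)a,\ \dots,\ y-a,\ y,\qquad\text{with }y+a\in S.
\]
We claim that $x=y+ka$ lies in $U_1\cup U_2$ for
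$1\le k\le\lceil J/(4n)\rceil$. All these points lie in $S\subset Q$.

If $k\ge2$, then $J>4n(k-1)\ge2nk$. Thus $x\ge(J-1+k)a\ge2nka$, and
$(1-\frac1{2n})x\le x-ka=y$. So $x\in U_2$.

If $k=1$, write $x=v_1+\dots+v_m$ as a sum of generators. If $m\le2d$, then
$x\in U_1$ because $0\in\bar S$. Otherwise consider the polytope
\[
\Bigl\{\theta\in[0,1]^m:\ \sum\theta_jv_j=\frac dm\,x\Bigr\}.
\]
It contains $(d/m,\dots,d/m)$, so it has a vertex $\theta$ with
$\sum\theta_j\le d$. At most $d$ coordinates of this vertex lie strictly
between $0$ and $1$, and at most $d$ are equal to $1$. Hence
$w=\sum_{\theta_j>0}v_j$ is a sum of at most $2d$ generators, and
$x-w\in Q$. From $m\le\ell(x)$ and \eqref{adm} we get $w\ge(d/m)x\ge a$.
Therefore $x-w\le y$, so $x-w\in\bar S$ and $x\in U_1$. This proves the
claim.

Different cosets give different points $x$. Thus
$|D_a|\le4n\,|U_1\cup U_2|\le8nB(2d)|\bar S|$ by Lemma \ref{shell}. By Lemma
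\ref{direction}, the $n$ sets $D_a$ cover $D$.
\end{proof}

For the last inequality we use the Newton polyhedron
$P={\rm conv}(S)+K\subset V$. It is a polyhedron because $S$ is a finite
union of translates of $Q$, and $0\notin P$. We identify each vertex of $P$
with a fixed preimage in $S$. Write
\[
P=\{x\in K:\varphi(x)\ge1\text{ for all }\varphi\in\Phi\},
\]
where $\Phi$ is a finite nonempty set of linear forms, each defining a facet
$P\cap\{\varphi=1\}$. Every $\varphi\in\Phi$ is positive on the generators,
by part 3 of Lemma \ref{local}. So these facets are bounded, and each ray of
$K$ meets their union exactly once.

Triangulate these facets compatibly, without new vertices. The cones over
the simplices triangulate $K$. Every point of $K$ then has a unique
{\em expansion} as a positive combination of the vertices of one simplex,
the expansion of $0$ being empty. By \eqref{down}, all coefficients in the
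expansion of a point of $D$ are less than $1$.

For each $z\in D$ choose a maximal simplex whose cone contains $z$. Let
$s_z$ be one of its vertices, and let $\varphi_z\in\Phi$ be the form which
equals $1$ on it. Then
\begin{equation}\label{height}
\varphi_z(z)=\min_{\varphi\in\Phi}\varphi(z)<d.
\end{equation}
Let $D_1=\{z\in M:\varphi(z)<1\text{ for some }\varphi\in\Phi\}$, which is a
subset of $D$.

\begin{lemma}\label{newton}
For each integer $N\ge1$, the map $z\mapsto z+Ns_z$ is injective on $D$.
Moreover $|D_1|\le|G|$.
\end{lemma}

\begin{proof}
In the expansion of $z+Ns_z$, the vertex $s_z$ is the only one with
coefficient at least $1$. So this point determines $s_z$, and then $z$.

If $z\in D_1$, then $z+s_z\in S$, and $\varphi_z(z+s_z)<2$ by
\eqref{height}. Since $\varphi_z\ge2$ on $S+S$, we get $z+s_z\in G$.
\end{proof}

\begin{prop}\label{DG}
$|D|\le(2n)^{30d}\,|G|$.
\end{prop}

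\begin{proof}
We move each point of $D$ into $D_1$ by about $\log_2d$ divisions by $3$,
arranged so that only $O(d)$ generators are discarded in all. Let $m$ be the
integer with $10d\le2^m<20d$, and note that $m\le4d$.

Fix $z\in D$ and put $s=s_z$, $\varphi=\varphi_z$. Go through the generators
in nondecreasing order of $\varphi$, and keep those whose class in
$\Gamma/3\Gamma$ is not in the span of the earlier ones. This gives a set
$T$ of at most $d$ generators. For $k\ge0$ let
\[
T_k=\{a\in T:\varphi(a)\le2^{-k}\},\qquad
\tau_k=2^k\sum_{a\in T_k}\varphi(a).
\]
Modulo $3\Gamma$, every generator with $\varphi\le2^{-k}$ is a combination
of elements of $T_k$. Each $a\in T$ contributes to $\sum_k\tau_k$ a
geometric series with ratio $2$ and terms at most $1$. Hence
$\sum_k\tau_k\le2d$.

Put $z_0=z$. Given $z_k\in M$, we have $z_k+s\in Q$, so we can write
$z_k+s=y_k+w_k$. Here $y_k$ is a sum of generators with $\varphi\le2^{-k}$,
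and $w_k$ is a sum of $\nu_k$ generators with $\varphi>2^{-k}$. Choose a
combination $e_k$ of elements of $T_k$, with coefficients in $\{0,1,2\}$,
such that $y_k+e_k\in3\Gamma$. Then there is $z_{k+1}\in M$ with
\begin{equation}\label{step}
3z_{k+1}=y_k+e_k=z_k+s-w_k+e_k.
\end{equation}
Put $u_k=2^k\varphi(z_k)\ge0$, so that $u_0<d$ by \eqref{height}. Applying
$2^k\varphi$ to \eqref{step} gives
\begin{equation}\label{rec}
\tfrac32u_{k+1}\le u_k+2^k+2\tau_k-\nu_k.
\end{equation}

We draw two conclusions from \eqref{rec}. First,
$\nu_k\le u_k-u_{k+1}+2^k+2\tau_k$, and so
\[
\sum_{k<m}\nu_k\le d+2^m+4d<25d.
\]
Second, induction on $k$ gives $u_k<2^{k-1}+d+2\sum_{j<k}\tau_j$. Hence
$u_m<2^{m-1}+5d\le2^m$, which means that $z_m\in D_1$.

Multiply \eqref{step} by $3^k$ and sum over $k<m$. With $N=(3^m-1)/2$ we
obtain
\[
z+Ns_z=3^mz_m+\sum_{k<m}3^kw_k-\sum_{k<m}3^ke_k.
\]
By Lemma \ref{newton}, the left side determines $z$. We count the possible
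right sides as $z$ varies. There are at most $|D_1|\le|G|$ choices for
$z_m$. The first sum is determined by a multiset of at most $25d$ pairs
$(k,i)$ with $0\le k<m$ and $1\le i\le n$. As $n\ge2$, the number of these
multisets is
\[
\binom{nm+25d}{25d}\le\bigl({\rm e}\,(1+4n/25)\bigr)^{25d}\le(2n)^{25d}.
\]
The second sum is a combination of at most $d$ generators with coefficients
in $\{0,\dots,3^m-1\}$. Since $n^2\ge(d+1)^2\ge4d$, the number of these
combinations is at most $(3^mn)^d\le(400d^2n)^d\le(2n)^{5d}$. Multiplying
the three counts finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
In each quotient we have $0\in\bar S$, so $H$ and $G$ are nonempty there by
Propositions \ref{SH} and \ref{DG}. We now return to the notation of Section
\ref{main}. By Lemma \ref{count}, the numbers $\|H\|$, $\|\bar S\|$ and
$\|G\|$ are sums of the corresponding cardinalities in the quotients, with
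the same positive weights $\|Q\cap F\|$. So they are positive and finite,
and inequalities 1--4 follow from Propositions \ref{GD}, \ref{SH}, \ref{DS}
and \ref{DG}.

Since $B(j)\le(2n)^j$, inequalities 1 and 3 bound $\|H\|$ and $\|G\|$ by
$(2n)^{3d+3}\|\bar S\|$. Inequalities 1 and 2 bound $\|\bar S\|$ and $\|G\|$
by $(2n)^{4d+1}\|H\|$. Together with inequality 4, this gives the last
assertion.
\end{proof}

\section{Semigroups with many holes}\label{sharp}

In this section we prove Theorem \ref{lower}. The holes lie between two
intervals which come from the two sides of one linear relation. This device
is familiar from the segmental fibrations of Beck, Delgado, Gubeladze and
Micha{\l}ek \cite{BDGM}. We use a long relation, and attach segments in
independent directions to multiply the number of holes.

\begin{proof}[Proof of Theorem \ref{lower}]
Write $d=3k+l$ with $l\in\{0,1,2\}$, and let
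$N=\lfloor(n-2l)/(4k)\rfloor$. Since $d(n-2l)-3kn=l(n-2d)\ge0$, we have
\[
N\ge\frac{3n}{4d}-1\ge\frac n{2d}\ge2.
\]
Write the points of $\Z^{d+1}$ as
$(p,q,u,x,t)\in\Z^k\times\Z^k\times\Z^l\times\Z^k\times\Z$. The {\em degree}
$m$ of such a point is the sum of the entries of $p$, $q$ and $u$. With
$e_i$ denoting unit vectors, consider
\[
(e_i,0,0,je_i,\varepsilon),\qquad(0,e_i,0,je_i,\varepsilon),\qquad
(0,0,e_{i'},0,\varepsilon),
\]
where $1\le i\le k$, $1\le i'\le l$, $0\le j<N$ and $\varepsilon\in\{0,1\}$.
These $4kN+2l\le n$ vectors generate the group $\Z^{d+1}$. Their nonnegative
integer combinations are exactly the integer points of the cone $C$ given by
\[
p,q,u\ge0,\qquad0\le x_i\le(N-1)(p_i+q_i),\qquad0\le t\le m.
\]

Let $\gamma=(\mathbf1,-\mathbf1,0,0,k+2)$, where $\mathbf 1=(1,\dots,1)$.
Let the columns of $A$ be the images of the above vectors in
$\Z^{d+1}/\Z\gamma\cong\Z^d$, repeated if necessary so that there are $n$ of
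them. The degree vanishes on $\gamma$ and equals $1$ on every column, so $K$
is pointed.

The class of $z=(p,q,u,x,t)$ is a hole exactly when the interval
$\{\theta\in\R:z+\theta\gamma\in C\}$ is nonempty and contains no integer.
In that case choose the representative $z$ so that this interval lies in
$(0,1)$. By integrality, $p\ge0$ and $q\ge\mathbf1$. Thus $m\ge k$, and both
$z$ and $z+\gamma$ satisfy all the inequalities of $C$ except those on the
last coordinate. Since neither point is in $C$, we have $t\le-1$ and
$t+k+2\ge m+1$. This forces $t=-1$ and $m=k$, so
\[
z=(0,\mathbf1,0,x,-1),\qquad x\in\{0,\dots,N-1\}^k.
\]
Conversely, for each such $z$ the interval is
$[\frac1{k+2},\frac{k+1}{k+2}]$. Hence $|H|=N^k$.

All holes have degree $k$, so adding a nonzero element of $Q$ to a hole
gives an element of $Q$. Therefore $S=Q\setminus\{0\}$, $\bar S=\{0\}$, and
$G$ is the set of columns of $A$. This proves the first assertion. The
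matching upper bound is inequality 3 of Theorem \ref{mainthm}, because
$8n^2B(2d)\le8n^2({\rm e}(1+\frac n{2d}))^{2d}=(n/d)^{O(d)}$ for $n\ge4d$.
\end{proof}

\section{Applications to generalized numerical semigroups}\label{gns}

In this section $\Qsat=\N^d$ and $H$ is finite. Thus $r=0$, and Section
\ref{comp} applies with $\Gamma=\Z^d$ and the coordinatewise order. The idea
of counting along lines parallel to the generators comes from Zhai's
treatment of $d=1$ \cite{Zhai}. In higher dimension we must also control the
slope of the boundary of $D$. For this we use two standard tools from
analysis, a covering by intervals and randomly shifted dyadic grids.

Write points of $\N^d$ as $(t,y)$ with $t\in\N$ and $y\in\N^{d-1}$. By
\eqref{down} there is a nonincreasing function $f:\N^{d-1}\to\N$ of finite
support such that $(t,y)\in D$ exactly when $t<f(y)$. Extend it to
$\R_+^{d-1}$ by $f(y)=f(\lfloor y\rfloor)$. Call $y$ {\em good} if
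$f(y)\ge1$ and
\begin{equation}\label{good}
f((1+\theta)y)\ge(1-6d\theta)f(y)\qquad\text{for all }\theta\ge0.
\end{equation}

\begin{lemma}\label{mostgood}
The sum of $f(y)$ over the good points $y\in\N^{d-1}$ is at least $|D|/2$.
\end{lemma}

\begin{proof}
This is trivial for $d=1$, so let $d\ge2$. If a real point $y$ is good, then
so is $\lfloor y\rfloor$. Since $\int f=|D|$, it is enough to show that the
real points which are not good carry at most half of this integral.

We use polar coordinates. Fix a unit vector $\omega\ge0$ and put
$g(\rho)=f(\rho\omega)$. This is a nonincreasing, right-continuous step
function of bounded support. The measure $\nu=-{\rm d}g$ on $(0,\infty)$
satisfies
\[
\int\rho^{d-1}\,{\rm d}\nu=(d-1)\int g(\rho)\rho^{d-2}\,{\rm d}\rho.
\]
Let $E$ be the set of $\rho_0>0$ such that $g(\rho_0)\ge1$ and
$\rho_0\omega$ is not good. For $\rho_0\in E$ there is
$\theta\in(0,\frac1{6d})$ such that the interval
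$I=[\rho_0,(1+\theta)\rho_0]$ has $\nu(I)>6d\theta g(\rho_0)$. Since
$(1+\theta)^{d-2}<6/5$, we get
\[
\int_Ig(\rho)\rho^{d-2}\,{\rm d}\rho
\le\frac65\,\theta g(\rho_0)\rho_0^{d-1}
\le\frac1{5d}\int_I\rho^{d-1}\,{\rm d}\nu.
\]
The interiors of these intervals cover all but countably many points of $E$.
Any compact subset of the union of the interiors is covered by finitely many
of the intervals, with no point in more than two of them. Therefore
\[
\int_Eg(\rho)\rho^{d-2}\,{\rm d}\rho
\le\frac2{5d}\int\rho^{d-1}\,{\rm d}\nu
\le\frac25\int g(\rho)\rho^{d-2}\,{\rm d}\rho.
\]
Integrating over $\omega$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orthant}]
The map $x\mapsto\lfloor x/4\rfloor$ sends $D$ into the set $Z$ of Lemma
\ref{quarter}, and its fibers have at most $4^d$ elements. This gives the
second inequality.

For the first inequality we construct many tuples and map them to pairs
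$(q,a)$, where $q\in\bar S$ and $a$ is a column. Put
$\varepsilon=1/(100d^2)$, and fix a representation
$x=\sum_a\lambda_a(x)\,a$ of each $x\in Q$. Let
$\sigma_1,\dots,\sigma_{d-1}$ be independent and uniform on $[0,1)$.

\smallskip\noindent{\em Steep columns.}
Let $y\in\N^{d-1}$ be good, and write $t=f(y)$. Let $\hat t$ be the power of
$2$ in $(t/2,t]$. If $y_k=0$, put $\hat y_k=0$. Otherwise let $\hat y_k$ be
the element of $2^{\sigma_k+\Z}$ in $[y_k,2y_k)$. Call a column
$a=(\alpha,a')$ {\em steep} for $y$ if $\alpha>0$ and
$a'\le(2d\alpha/\hat t)\,\hat y$. A steep column satisfies
\begin{equation}\label{steep}
a'\le(8d\alpha/t)\,y.
\end{equation}

Let $x=(t+u,y)$ with $u\in\N$, so that $x\in S$. Suppose a column with
$\alpha>0$ occurs in the representation of $x$ and is not steep. Then
$a'_k>2d\alpha y_k/t$ for some $k$. This forces $y_k>0$ and
$\alpha<ta'_k/(2dy_k)$. Since $\sum_a\lambda_a(x)a'_k=y_k$, such columns
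contribute at most $(d-1)t/(2d)$ to the first coordinate of $x$. Hence
\begin{equation}\label{half}
\sum_{a\text{ steep}}\lambda_a(x)\,\alpha\ge t/2.
\end{equation}
In particular, steep columns exist. Let $b=(\beta,b')$ be a steep column
with least first coordinate, ties being broken by the index. It depends only
on $(\hat t,\hat y)$.

\smallskip\noindent{\em The tuples.}
Consider all tuples $(y,u,a,j,i)$ in which $y\in\N^{d-1}$ is good,
$a=(\alpha,a')$ is steep for $y$, and $u,j,i$ are integers with
\[
0\le u<\beta/2,\qquad1\le j\le\lambda_a(x),\qquad
0\le i\le\varepsilon\alpha/\beta,
\]
where $x=(t+u,y)$. By \eqref{half} and Lemma \ref{mostgood}, for every
$\sigma$ their number is at least
\begin{equation}\label{many}
\sum_{y\text{ good}}\frac\beta2\cdot\frac\varepsilon\beta\cdot\frac{f(y)}2
\ \ge\ \frac{\varepsilon|D|}8.
\end{equation}

Given a tuple, put $X=(X_1,X')=x+ib\in S$ and $q=X-ja\in Q$. We have
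$\beta\le t$, by \eqref{half} with $u=0$. Thus
$\beta\le\alpha\le t+u<3t/2$. Applying \eqref{steep} to $b$, we find
\begin{equation}\label{close}
t\le X_1<2t,\qquad y\le X'\le(1+\theta)y,\qquad
\text{where }\theta=\frac{8d\varepsilon\alpha}t\le\frac{0.12}d.
\end{equation}
Since $y$ is good, $f(X')\ge t-48d^2\varepsilon\alpha=t-0.48\alpha$. On the
other hand,
\[
X_1-\alpha=t+u+i\beta-\alpha<t-0.49\alpha.
\]
The point $X-a$ lies in $Q$, and $f(X'-a')\ge f(X')>X_1-\alpha$. So
$X-a\in\bar S$. By \eqref{down}, $q\in\bar S$, and $X$ is the first point of
the sequence $q,q+a,q+2a,\dots$ which lies in $S$.

\smallskip\noindent{\em The number of tuples over a pair.}
Fix a pair $(q,a)$. By the last observation it determines $X$ and $j$,
independently of $\sigma$. By \eqref{close}, there are at most two
possibilities for $\hat t$, and $y_k$ lies between $X'_k/(1+0.12/d)$ and
$X'_k$. The number of values of $\hat y_k$ on this range depends only on
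$\sigma_k$, and its expectation is at most
$1+\log_2(1+0.12/d)\le1+0.18/d$. By independence, the expected number of
possibilities for $(\hat t,\hat y)$ is at most $2{\rm e}^{0.18}<2.4$.

Each possibility determines $b$, and then the whole tuple. Indeed,
$x-b\notin S$, because this point is either outside $\N^d$ or has first
coordinate less than $t\le f(y-b')$. So $x$ is the last point of
$X,X-b,X-2b,\dots$ which lies in $S$, and this determines $y$, $u$ and $i$.

There are at most $n|\bar S|$ pairs $(q,a)$. Taking expectations and using
\eqref{many}, we obtain $\varepsilon|D|/8\le2.4\,n|\bar S|$. That is,
$|D|\le1920\,d^2n\,|\bar S|$.
\end{proof}

\end{document}
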